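# A Sharp Gain Threshold for Flat Histogram Monte Carlo with Irreducible Heat-Bath Samplers

Claude

*Autonomous unpublished manuscript*

Convergence theorems for flat histogram Monte Carlo assume that the sampler is exact or that it mixes at a prescribed rate. We study when irreducibility alone is enough. Consider the contour Monte Carlo algorithm with $m\ge2$ nonempty subregions, uniform desired frequencies, gain $\kappa/\max(\kappa,t)$, and no truncation of the weights. If $\kappa<m/(m-1)$, the weights converge almost surely to the correct limit for every irreducible heat-bath sampler, from almost every starting point. If $\kappa>m/(m-1)$, there is an irreducible heat-bath sampler for which they are unbounded with positive probability. For the Metropolis acceptance rule the counterexample persists, and we prove convergence under a smaller bound on $\kappa$ that depends only on $m$.

**KEY WORDS:** Convergence; Contour Monte Carlo; Heat-Bath Sampler; Irreducibility; Wang-Landau Algorithm.

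## 1. INTRODUCTION

Flat histogram algorithms [1,2] estimate a density of states by penalizing the regions that a simulation has already visited. Liang [3] introduced a stochastic approximation version, contour Monte Carlo (CMC). He proved that its weights converge when each iteration samples from the current working density. Later theorems [4–8] allow Markov chain sampling, but require a drift or minorization condition that fixes a rate of mixing. For ordinary Markov chain Monte Carlo no rate is needed, since irreducibility already gives consistency [9].

In this paper we find the largest gains for which the same is true of CMC. For heat-bath samplers, uniform desired frequencies and gain $\kappa/t$, the critical constant is $\kappa=m/(m-1)$, where $m$ is the number of subregions. Below this value the weights converge without truncation, compactness, bounds on the density, or a rate of mixing. Above it they can diverge.

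Section 2 describes the algorithm and the samplers. Section 3 presents the results and compares them with earlier work. Section 4 gives the divergent example. Formal statements and proofs are in the Appendix.

## 2. CONTOUR MONTE CARLO AND ITS SAMPLERS

Let $\mathcal X$ be a standard Borel space with a reference measure $dx$, and let $\psi\ge0$. Partition $\mathcal X$ into $m\ge2$ subregions $E_i$ with $0<g_i=\int_{E_i}\psi\,dx<\infty$. Write $J(x)$ for the index of the subregion containing $x$. The desired frequencies $\pi_i$ are positive and sum to one. The working density for $\theta\in\mathbb R^m$ is
$$f_\theta(x)\propto\psi(x)e^{-\theta_{J(x)}}.$$
Fix an integer $L\ge1$ and an arbitrary $\theta^{(0)}$. Iteration $t$ of CMC has two steps.

(a) **(Sampling)** Continuing from the last sample, make $L$ steps of a Markov kernel $P_{\theta^{(t)}}$ that preserves $f_{\theta^{(t)}}$. Let $y^{(t)}_i$ be the fraction of the new samples in $E_i$.

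(b) **(Weight updating)** Set $\theta^{(t+1)}=\theta^{(t)}+\delta_t(y^{(t)}-\pi)$.

The gains $\delta_t$ are positive and non-increasing, with $\sum_t\delta_t=\infty$. The choice made in [3] is
$$\delta_t=\kappa/\max(\kappa,t).\tag{1}$$

We consider two kinds of kernel.

A *heat-bath sampler* first draws an auxiliary variable $v$, in a standard Borel space, from a kernel $Q(x,dv)$ that does not depend on $\theta$. It then redraws $x$ from its conditional law given $v$ under $f_\theta(x)dx\,Q(x,dv)$. This class is closed under mixtures and contains:

- the exact sampling of [3], with $v$ constant;
- random-scan Gibbs samplers, with $v$ recording a block of sites and the configuration outside it;
- Barker's rule [10] for any fixed proposal, with $v$ the unordered pair of the current and proposed states.

A *Metropolis sampler* proposes $y$ from a fixed kernel $q(x,dy)$. It accepts with probability $\min\{1,\varrho(x,y)e^{\theta_{J(x)}-\theta_{J(y)}}\}$, where $\varrho$ is the Hastings ratio for $\psi$.

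A sampler is *irreducible* if, with the weights held fixed, every set of positive $\psi$-mass can be reached from $\psi$-almost every point. This property does not depend on the weights.

## 3. CONVERGENCE PROPERTY UNDER IRREDUCIBILITY

Suppose that the sampler is an irreducible heat-bath sampler and that
$$\limsup_{t\to\infty}t\delta_t<\frac1{(m-1)\max_i\pi_i}.\tag{2}$$
Theorem 1 states that, from almost every starting point and with probability one,
$$\theta_i^{(t)}\to c+\log g_i-\log\pi_i,\qquad i=1,\dots,m,\tag{3}$$
where $c$ is fixed by the conserved sum $\sum_i\theta^{(t)}_i$. For uniform $\pi$ the right side of (2) is $m/(m-1)$. Theorem 2 shows that this constant cannot be increased, for any $m$ and $L$. Theorem 3 proves (3) for all irreducible Metropolis samplers under a smaller bound on the gains.

The closest earlier results are the following.

- Liang, Liu and Carroll [4] and Liang [5] treat Markov chain sampling under a geometric drift condition. Their weights are confined to a compact set or stabilized by varying truncation.
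- Atchadé and Liu [6] treat general spaces with a random gain schedule, under geometric ergodicity assumptions.
- Fort et al. [7,8] prove stability without truncation for linearized and multiplicative updates. They assume that the target density is bounded above and below, and that the proposal density is bounded below on all of $\mathcal X^2$.

These theorems, like that of [3], admit larger gains than (2), so Theorem 1 does not contain them. It removes their quantitative assumptions on the sampler, and Theorem 2 shows that the restriction on the gains is then unavoidable.

In particular, the classical conditions $\sum\delta_t=\infty$ and $\sum\delta_t^2<\infty$ do not suffice for a general irreducible sampler, however large the fixed sample size $L$ is. For $m\ge3$ the counterexample covers $\kappa=m$, the asymptotic gain of the $1/t$ algorithm [11]. It also covers the whole range $\kappa>m/2$ required by the central limit theorem of [7].

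The proof views the sampler as a random walk on a network whose conductances depend on its past. Amir et al. [12] showed that such dependence can destroy recurrence. Our main step is an energy inequality built from the Brownian sheet covariance in the variables $e^{-\theta_i}$. After a deterministic rescaling these variables only decrease, so every weight update enters the inequality with a favorable sign. This produces the exact constant in (2).

We also use several known tools: splitting [13], resolvent estimates in the manner of Kipnis and Varadhan [14], the Drury-Arveson kernel [15], and the convex objective function of the Wang-Landau algorithm [16].

We do not settle the critical case $\kappa=m/(m-1)$. Nor do we determine the best constant for nonuniform $\pi$ or for Metropolis samplers.

## 4. A DIVERGENT EXAMPLE

Let $\pi$ be uniform, use the gains (1), and suppose that $a=\kappa(m-1)/m>1$. Take
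$$\mathcal X=\{1,2,\dots\},\qquad \psi(k)=2^{-k},\qquad J(k)\equiv k \pmod m.$$
The proposal is
$$q(k,k+1)=\tfrac12,\qquad q(k+1,k)=\tfrac12e^{-k^2-2ak},\tag{4}$$
with the remaining probability assigned to staying put. Either Barker's rule or the Metropolis rule gives an irreducible sampler.

The mechanism is as follows. The walk waits at $k$ until about time $e^{k^2}$, when the accumulated penalty pushes it to $k+1$. It leaves $k+1$ in the same way at about time $e^{(k+1)^2}$. A backward step would take a time of order at least $e^{k^2+2ak}$, which is much longer when $a>1$. Section A.4 proves that, with positive probability, the walk climbs forever and the weights are unbounded.

## APPENDIX A

Section A.1 states the theorems, Section A.2 collects the auxiliary results, and Sections A.3–A.5 contain the proofs.

### A.1. Convergence and Divergence Theorems for the CMC Algorithm

The setting is that of Section 2.

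**Theorem 1.** *Let the sampler be an irreducible heat-bath sampler, and let the law of the initial state be absolutely continuous with respect to $\psi(x)dx$. If the gains satisfy (2), then (3) holds almost surely.*

**Theorem 2.** *Let $\pi$ be uniform and let the gains be (1) with $\kappa>m/(m-1)$. In the example of Section 4, started at state $1$ with $\theta^{(0)}=0$, the sequence $\theta^{(t)}$ is unbounded with positive probability. This holds for every $L$ and for both acceptance rules.*

**Theorem 3.** *There is a constant $\kappa_0>0$, depending only on $m$, such that Theorem 1 holds for every irreducible Metropolis sampler when (2) is replaced by $\limsup_t t\delta_t<\kappa_0$.*

### A.2. Auxiliary Results

**Notation.** Absorbing $\theta^{(0)}$ into $\psi$, we assume $\theta^{(0)}=0$. Every weight vector then has coordinate sum zero. Let $\mu\propto\psi\,dx$ be a probability measure, and put
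$$Z(\theta)=\mu(e^{-\theta_J}),\qquad \mu_\theta=e^{-\theta_J}\mu/Z(\theta),\qquad p(\theta)=(\mu_\theta(E_i))_{i\le m}.$$
On $\mathbb R^m$, $\|\cdot\|$ is the maximum norm, and $\mathbf e(x)$ is the unit vector with index $J(x)$.

Let $X_n$ be the state after $n$ sampler steps and $\mathcal F_n$ the history. Put
$$\theta_n=\theta^{(\lfloor n/L\rfloor)},\qquad \gamma_n=\delta_{\lfloor n/L\rfloor}/L,\qquad \tilde\theta_n=\sum_{l<n}\gamma_l(\mathbf e(X_{l+1})-\pi).$$
Choose $\bar\kappa\ge1$ so that $\gamma_n$, $\|\theta_{n+1}-\theta_n\|$ and $\|\tilde\theta_n-\theta_n\|$ are all at most $\bar\kappa/n$. The letter $K$ denotes constants that may depend on the model, the gains and the initial law, but not on time.

**Network form.** For $s\in(0,\infty)^m$ proportional to $e^{-\theta}$, define
$$\langle f,g\rangle_s=\int fg\,s_J\,d\mu,\qquad \mathcal E_s(f,g)=\langle(I-P_\theta)f,g\rangle_s .$$
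These forms are symmetric. Write $\mathcal E_s(f)=\mathcal E_s(f,f)$, $\mathcal E=\mathcal E_{(1,\dots,1)}$ and $\mathcal D_\theta=\mathcal E_{e^{-\theta}/Z(\theta)}$. With $\nabla_e$ denoting the difference along an edge $e$,
$$\mathcal E_s(f,g)=\int c_e(s)\,\nabla_ef\,\nabla_eg\;\mathsf m(de).\tag{5}$$

For a Metropolis sampler, $e=(x,y)$, $\mathsf m=\frac12\mu(dx)q(x,dy)$ and $c_e(s)=\min\{s_{J(x)},\varrho(x,y)s_{J(y)}\}$.

For a heat-bath sampler, $e=(x,v)$, $\mathsf m=\mu(dx)Q(x,dv)$ and $c_e(s)=s_{J(x)}$. Here $f$ is extended to $v$ by its conditional mean under $\mu_\theta$. Then $\nabla_ef$ has conditional mean zero given $v$, so *any* bounded extension of $g$ may be used in (5). Also, $\mathcal E_s(f)$ is the minimum of $\int c_e(s)(\nabla_ef)^2d\mathsf m$ over all extensions of $f$.

In both cases $\mathcal E_s\ge\min_i(s_i/s_i')\,\mathcal E_{s'}$.

Let $A=P_0$ for a heat-bath sampler, and let $A$ be the accepted part of $P_0$ for a Metropolis sampler. Then $A$ is $\mu$-symmetric and $P_\theta\ge e^{-2\|\theta\|}A$.

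**Lemma 1.** *Let the sampler be irreducible.*

*(a) There are a set $C$ inside one subregion, with $\mu(C)>0$, a list of $\ell$ subregions, and $\eta_0>0$ with the following property. From every $x\in C$, the kernel of $\ell$ steps of $A$ that follow the list dominates $\eta_0\nu$, where $\nu=\mu(\cdot\mid C)$.*

*(b) There are functions $0\le u_N<1$ (a.e.) and numbers $\alpha_N\ge0$ such that*
$$\mu(u_N)\to0,\quad \nu(u_N)\le \frac KN,\quad \mathcal E(u_N)\le\frac{\alpha_N}N,\quad \alpha_{N/2}\le2\alpha_N,\quad \sum_k\alpha_{2^k}<\infty,$$
*and, for all bounded $f$,*
$$\int(1-u_N)\,|f-\nu(f)|\,d\mu\le K\sqrt{N\alpha_N\,\mathcal E(f)}.\tag{6}$$

*Proof.* (a) Suppose that all the measures $\mu(dx)A^n(x,dy)$, $n\ge1$, were singular to $\mu\otimes\mu$. Then, for almost every $x$, a single null set would carry all the $A^n(x,\cdot)$. This contradicts irreducibility.

Hence the paths of some length, through some fixed list of subregions including the initial one, have an endpoint measure that dominates $b(x,y)\mu(dx)\mu(dy)$, with $b\ge0$ bounded and nonzero. Follow this list by its reversal. By symmetry of $A$, the resulting kernel dominates $\langle b(x,\cdot),b(x',\cdot)\rangle_{L^2(\mu)}\,\mu(dx')$ for almost every $x$.

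Since $L^2(\mu)$ is separable, there is a set $C$ of positive measure on which $b(x,\cdot)$ stays within distance $\|b_0\|_2/4$ of some $b_0\ne0$. The inner product is bounded below on $C\times C$. Removing a null set from $C$ gives (a).

(b) Let $B=I-P_0+1_C$ on $L^2(\mu)$. This operator is nonnegative, and irreducibility makes its null space trivial. Put $u_N=(I+NB)^{-1}1$. The Neumann series of $(1+N+N1_C-NP_0)^{-1}$ has nonnegative terms. Therefore $u_N\ge0$, and by irreducibility $1-u_N=(I+NB)^{-1}N1_C>0$ a.e.

Let $\omega$ be the spectral measure of the function $1$ for $B$, and set
$$\alpha_N=N\mu(u_NBu_N)=\int\frac{N\lambda}{(1+N\lambda)^2}\,\omega(d\lambda).$$
The integrand has a uniformly bounded sum over dyadic $N$. This formula gives the assertions on $\alpha_N$ and $\mathcal E(u_N)$, and $\omega(\{0\})=0$ gives $\mu(u_N)\to0$. From $1-u_N=NBu_N$ we get $\mu(C)\nu(u_N)=\mu(1-u_N)/N$.

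By (a) and the triangle inequality along $\ell$ stationary steps, $\operatorname{Var}_\nu f\le K\mathcal E(f)$. Thus $F=|f-\nu(f)|$ satisfies $\mu(FBF)\le K\mathcal E(f)$. The Cauchy-Schwarz inequality for $B$ now gives (6). □

Since $1-u_1>0$ a.e., conditioning on $X_0$ reduces Theorems 1 and 3 to initial laws with $\mu$-density at most $K(1-u_1)$. We assume this from now on. Each $\theta_n$ takes finitely many values, so by induction each $X_n$ has a bounded density. Two applications of (6) give, for every $j$ and every bounded $f\ge0$,
$$Ef(X_0)\le\nu(f)+K\sqrt{\mathcal E(f)}\le K\int_{E_j}f\,d\mu+K\sqrt{\mathcal E(f)}.\tag{7}$$

**A summation identity.** Let $\mathbf P$ be $P$ restricted to, or conditioned on, an event of $\mathcal F_T$. Put $Y_n=X_{T+n}$, and let $\tau\le\infty$ be a stopping time for $(\mathcal F_{T+n})$. Let $s_n$ be a deterministic multiple of $e^{-\theta_{T+n}}$. Let $1=w_0\ge w_1\ge\cdots$ be numbers with $w_n=0$ for $n\ge N$.

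Define finitely many bounded functions $G^s\ge0$ by
$$\langle f,G^s\rangle_s=\sum_nw_n\mathbf E[f(Y_n);\,s_n=s,\ n<\tau].$$
For bounded $\phi(x,s)$, telescoping $w_n\phi(Y_n,s_n)$ gives
$$\begin{aligned}\mathbf E\phi(Y_0,s_0)={}&\sum_s\mathcal E_s(G^s,\phi(\cdot,s))+\mathbf E[w_\tau\phi(Y_\tau,s_\tau)]\\&+\sum_{n<N}\mathbf E[w_n\phi(Y_{n+1},s_n)-w_{n+1}\phi(Y_{n+1},s_{n+1});\,n<\tau].\end{aligned}\tag{8}$$

We mainly use $\phi(x,s)=\sum_{s'}k(s,s')G^{s'}(x)$ for a suitable kernel $k$. In the heat-bath case, extend each $G^s$ by its own conditional mean and extend $\phi$ linearly. Then (5) gives
$$\sum_s\mathcal E_s(G^s,\phi(\cdot,s))=\int\sum_{s,s'}c_e(s)k(s,s')\,\nabla_eG^s\,\nabla_eG^{s'}\,\mathsf m(de).\tag{9}$$

The next two lemmas provide the kernels. The first is global and yields the sharp constant.

**Lemma 2.** *Let $k(s,s')=\prod_i\min(s_i,s_i')$ on $(0,1]^m$. For finitely many real numbers $v_s$ and every $j$,*
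$$\sum_{s,s'}s_j\,k(s,s')\,v_sv_{s'}\ge\int_{[0,1]^m}\sigma_j\Big(\sum_{s\ge\sigma}v_s\Big)^2d\sigma ,$$
*where $s\ge\sigma$ is meant coordinatewise.*

*Proof.* By symmetry we may replace $s_j$ by $(s_j+s_j')/2$. We have
$$\tfrac12(s_j+s_j')\min(s_j,s_j')=\tfrac12\min(s_j,s_j')^2+\tfrac12s_js_j'.$$
The first term produces the right side of the inequality. The second produces half the integral of a square over the other $m-1$ coordinates. □

The second kernel is local and applies to both kinds of sampler. Put $r=10^{-4}m^{-2}$.

**Lemma 3.** *In the setting of (8), fix $\vartheta\in\mathbb R^m$ and put $z_n=\theta_{T+n}-\vartheta$, $s_n=e^{-\theta_{T+n}}/Z(\vartheta)$ and $G=\sum_sG^s$. Thus*
$$\int fG\,d\mu_\vartheta=\sum_nw_n\mathbf E[e^{z_{n,J(Y_n)}}f(Y_n);\,n<\tau].\tag{10}$$
*Suppose that, for $n<N$ and constants $d_n$ and $r_n\le r$, we have $\|z_{n+1}-z_n\|\le d_n$ and $\|z_n\|,\|z_{n+1}\|\le r_n$. Put $\beta_n=d_nr_n^{1/2}r^{-3/2}$. Then there is a finite number $D\ge\mathcal D_\vartheta(G)$ such that*
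$$\Big|\sum_s\mathcal E_s(G^s,f)\Big|\le2\sqrt{D\,\mathcal D_\vartheta(f)}\quad\text{for all bounded }f,\tag{11}$$
$$\frac D2+\mathbf E[w_\tau G(Y_\tau)]+\sum_{n<N}\big(w_n-(1+\beta_n)w_{n+1}\big)\mathbf E[G(Y_{n+1});n<\tau]\le2\,\mathbf EG(Y_0).\tag{12}$$
*If $z_0=0$, the factor $2$ on the right of (12) can be dropped.*

*Proof.* Index the labels by $z$ in place of $s$. Let $\lambda$ range over the $m^2$ linear forms $z_i$ and $z_i-z_j$, $i\ne j$. Define $\xi(z)\in\mathcal H=L^2[-2r,2r]^{m^2}$ by
$$\xi(z)_\lambda(v)=|v|^{1/4}\,1\{v\text{ lies between }0\text{ and }\lambda(z)\}.$$
For $\|z\|,\|z'\|\le r$ we have $0\le\langle\xi(z),\xi(z')\rangle\le2m^2r^{3/2}\le\frac12$. Put
$$\Phi(z)=\bigoplus_{n\ge0}\xi(z)^{\otimes n},\qquad k(z,z')=\langle\Phi(z),\Phi(z')\rangle=\frac1{1-\langle\xi(z),\xi(z')\rangle}.$$
Then $1\le k\le2$ and $k(0,\cdot)=1$. Moreover,
$$|k(z_{n+1},z')-k(z_n,z')|\le4m^2(2d_n)(2r_n)^{1/2}\le\beta_n.$$

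Write $c_e(z)=\rho_e(z)c_e(0)$, ignoring edges of zero conductance. For suitable $i,j$ we have $\log\rho_e(z)=-z_i+\chi(z_i-z_j)$, where $\chi$ is 1-Lipschitz and $\chi(0)=0$. For heat-bath samplers $\chi=0$.

Any such function $\chi(\lambda(z))$ is the inner product of $\xi(z)_\lambda$ with $\operatorname{sgn}(v)\chi'(v)|v|^{-1/4}$, whose squared norm is at most $4\sqrt{2r}$. Hence $\log\rho_e(z)=\langle h,\xi(z)\rangle$ for some $h$ with $\|h\|_{\mathcal H}\le1/4$.

Let $S$ contract the first tensor factor with $h$, and let it vanish in degree zero. Then $\|S\|\le1/4$ and $S\Phi(z)=\langle h,\xi(z)\rangle\Phi(z)$. Consequently $e^S\Phi(z)=\rho_e(z)\Phi(z)$ and $\|e^S-I\|\le1/2$. For $V=\sum_zv_z\Phi(z)$ it follows that
$$\sum_{z,z'}\rho_e(z)k(z,z')v_zv_{z'}\ge\tfrac12\|V\|^2,\qquad\Big|\sum_zv_z\Big|\le\|V\|,\qquad\Big|\sum_z\rho_e(z)v_z\Big|\le2\|V\|.$$

Take $v_z=\nabla_eG^z$ and $D=\int c_e(0)\|V\|^2d\mathsf m$. The second inequality gives $D\ge\mathcal D_\vartheta(G)$, and the third gives (11). The first shows that (9) is at least $D/2$. Finally, $G\le\phi\le2G$ and $|\phi(\cdot,z_{n+1})-\phi(\cdot,z_n)|\le\beta_nG$, so (8) gives (12). If $z_0=0$, then $\phi(\cdot,z_0)=G$. □

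### A.3. Proof of Theorem 1

Put $W(\theta)=\max_i\theta_i$, so that $\|\theta\|\le mW(\theta)$ when the coordinates sum to zero. Let $F_n$ be the event $\{\theta_{n,J(X_n)}\ge W(\theta_n)-1\}$. Write $\overline{\rm Av}$ for the upper limit of Cesàro means in $n$. Step (i) proves
$$\begin{gathered}\lim_{R\to\infty}\overline{\rm Av}\,P(F_n,\ W(\theta_n)\ge R)=0,\\ \overline{\rm Av}\,P(X_n\in B,\ W(\theta_n)\le R)\le K_R\sqrt{\mu(B)}\quad\text{for all }R\text{ and measurable }B.\end{gathered}\tag{13}$$
Steps (ii)–(v) deduce convergence from (13) and $\sup_tt\delta_t<\infty$. They apply to both kinds of sampler.

**(i) Occupation bounds.** Put
$$\epsilon_n=\exp\Big(-\max_i\pi_i\sum_{t<\lfloor n/L\rfloor}\delta_t\Big),\qquad s_n=\epsilon_ne^{-\theta_n}.$$
Each coordinate of $s_n$ is non-increasing and starts at $1$, and $\prod_is_{n,i}=\epsilon_n^m$. By (2), there is $a<1$ such that $(\epsilon_n/\epsilon_N)^{m-1}\le K(N/(n+1))^a$ for $n<N$. Hence
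$$\sum_{n<N}\epsilon_n^{m-1}+\log(2/\epsilon_N^m)\le KN\epsilon_N^{m-1}.\tag{14}$$

Apply (8) with $T=0$, $\tau=\infty$, $w_n=(1-n/N)^+$ and the kernel of Lemma 2. With $V_\sigma=\sum_{s\ge\sigma}G^s$ we have
$$\phi(x,s)=\int_{\sigma\le s}V_\sigma(x)\,d\sigma.$$
This is nonnegative and non-decreasing in $s$. The last sum in (8) is therefore at least $N^{-1}\sum_{n=1}^NE\phi(X_n,s_n)$. Also,
$$\sum_{n=0}^NE\phi(X_n,s_n)\ge\sum_s\langle G^s,\phi(\cdot,s)\rangle_s.$$
Apply Lemma 2 to this last sum at each $x$, and to (9) on each edge. We obtain
$$I_N:=\int_{[0,1]^m}\Big[\mathcal E_\sigma(V_\sigma)+\frac1N\langle V_\sigma,V_\sigma\rangle_\sigma\Big]d\sigma\le2\int_{[0,1]^m}EV_\sigma(X_0)\,d\sigma.\tag{15}$$

All labels have coordinates at least $h=\epsilon_N^m$, so $V_\sigma$ is constant in $\sigma_i$ on $[0,h]$. At the cost of a factor $2^m$, we may restrict the integral on the right of (15) to $[h/2,1]^m$.

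Use (7) with an index $j$ at which $\sigma_j$ is largest. Since $\sigma_j\ge\prod_i\sigma_i^{1/m}$,
$$\int_{E_j}V_\sigma\,d\mu\le\prod_i\sigma_i^{-1/m}\sum_{n<N}P(s_n\ge\sigma).$$
The integral of the right side over $[0,1]^m$ is $(\frac m{m-1})^m\sum_{n<N}\epsilon_n^{m-1}$. For the other term in (7), the bound $\mathcal E\le\mathcal E_\sigma/\min_i\sigma_i$ and Cauchy-Schwarz give
$$\int_{[h/2,1]^m}\sqrt{\mathcal E(V_\sigma)}\,d\sigma\le\sqrt{m\log(2/h)\,I_N}.$$
Combining these estimates with (14) and (15),
$$I_N\le KN\epsilon_N^{m-1}.\tag{16}$$

Now let $c\in\mathbb Z^m$, and suppose that
$$M=\sum_{N/4\le n<N/2}P\big(X_n\in B\cap E_j,\ \theta_n\in c+[0,1)^m\big)$$
is positive. Then $|\sum_ic_i|\le m$. The box $\prod_i[\epsilon_Ne^{-c_i-2},\epsilon_Ne^{-c_i-1}]$ lies in $[0,1]^m$ and has volume at least $\epsilon_N^m/K$.

For $\sigma$ in this box, every event counted in $M$ has $s_n\ge\sigma$, $w_n\ge1/2$ and $s_{n,j}\le K\epsilon_Ne^{-c_j}$. Therefore
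$$\langle V_\sigma,V_\sigma\rangle_\sigma\ge\frac{\sigma_j}{\mu(B)}\Big(\int_{B\cap E_j}V_\sigma \,d\mu\Big)^2\ge\frac{e^{c_j}M^2}{K\epsilon_N\mu(B)}.$$
Integrating over the box and using (16), we find $M\le KNe^{-c_j/2}\sqrt{\mu(B)}$.

Summing over dyadic $N$ and finitely many cubes gives the second part of (13). On $F_n\cap\{W(\theta_n)\ge R\}$, the integer $l=c_{J(X_n)}$ is at least $R-2$, and at most $K(l+3)^m$ cubes are possible for each $l$. The first part follows because $\sum_l(l+3)^me^{-l/2}<\infty$.

**(ii) Regeneration and recurrence.** An *attempt* begins whenever $X_n\in C$ and no earlier attempt is running. It ends at time $n+\ell$, when a new one may begin.

Given $\mathcal F_n$, the law of $X_{n+\ell}$ on paths that follow the list of Lemma 1 dominates $\eta\nu$, where $\eta=\eta_0\exp\{-2\ell(\|\theta_n\|+\ell\delta_0)\}$. Using an auxiliary uniform variable, included in $\mathcal F_{n+\ell}$, we can therefore declare *success* in such a way that success implies that the list was followed, and
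$$P(\text{success},\ X_{n+\ell}\in\cdot\mid\mathcal F_n)=\eta\nu.$$
Let $T_1<T_2<\cdots$ be the end times of the successful attempts. We claim that, almost surely,
$$\text{all }T_i\text{ are finite and }\liminf_i\|\theta_{T_i}\|<\infty.\tag{17}$$

For large $n$, the update rule gives
$$W(\tilde\theta_{n+1})-W(\tilde\theta_n)\le\gamma_n\big(1_{F_{n+1}}-\min_i\pi_i\big).$$
Compose $W$ with a smooth nonnegative convex function whose derivative is $0$ below $R+1$ and $1$ above $R+2$. Taylor's formula and $\sum\gamma_n^2<\infty$ give
$$\min_i\pi_i\sum_{n<N}\gamma_nP(W(\theta_{n+1})\ge R+3)\le K+\sum_{n<N}\gamma_nP(F_{n+1},\,W(\theta_{n+1})\ge R).$$
Since $\gamma_n$ is non-increasing with infinite sum, the upper limit of $\gamma$-weighted means of a bounded sequence is at most its $\overline{\rm Av}$.

The sets $S_l=\{x:\sum_{n\le l}A^n(x,C)\ge1/l\}$ have $\mu(S_l)\to1$. By (13) and the last display, we can choose $R$ and then $l$ so that
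$$\limsup_nP(W(\theta_n)\le R+3,\ X_n\in S_l)$$
is arbitrarily close to $1$. By Fatou's lemma, almost surely some event of this form occurs infinitely often. The conditional Borel-Cantelli lemma then gives infinitely many visits to $C$ with bounded weights. There are thus infinitely many attempts, and infinitely many successes, with bounded weights. This proves (17).

Let $\mathcal G_i$ be generated by $T_i$ and the history up to time $T_i-\ell$. These $\sigma$-fields increase and together generate the whole history. Given $\mathcal G_i$, the state $X_{T_i}$ has law $\nu$. The subregions visited up to time $T_i$ are $\mathcal G_i$-measurable, and hence so are $\theta_{T_i}$ and $\tilde\theta_{T_i}$.

**(iii) Lengths of excursions.** Put $\tau_i=T_{i+1}-T_i$ and $N_i=\lfloor rT_i/\bar\kappa\rfloor$. Fix $R$, and allow $K$ to depend on it. We show that there is a summable sequence $(\lambda_n)$ such that
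$$P(\tau_i>n\mid\mathcal G_i)\le\lambda_n\quad\text{for }n\le N_i,\ \text{ on }\{\|\theta_{T_i}\|\le R\}.\tag{18}$$

Let $\mathbf P$ be $P$ conditioned on an event of $\mathcal G_i$ on which $T_i=T$ and $\theta_T=\vartheta$ are constant, with $\|\vartheta\|\le R$. Put $\tau=\tau_i$. Then $Y_0$ has law $\nu$, and so does $Y_\tau$ given $\tau$. The measures $\mu_\vartheta$ and $\mu$ agree up to a factor $K$, as do the forms $\mathcal D_\vartheta$ and $\mathcal E$.

Let $N\le rT/\bar\kappa$ be a power of two. Apply Lemma 3 with $w_n=(1-n/N)^+$, $d_n=r/N$ and $r_n=r(n+1)/N$. Then $\beta_n=\zeta_n/N$, where $\zeta_n=\sqrt{(n+1)/N}$. Write
$$u=u_N,\qquad\alpha=\alpha_N,\qquad\bar G=\nu(G),\qquad b=\sum_{n<N}\zeta_n\mathbf P(\tau>n).$$
Note that $\mathbf E(\tau\wedge N)\le\sqrt N\,b$.

Every visit to $C$ belongs to an attempt, and each attempt contains at most $\ell$ visits. An attempt begun before step $N$ succeeds with conditional probability at least $1/K$, in which case its end time is $\tau$. Hence, for non-decreasing $\chi\ge0$,
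$$\sum_{n<N}\chi(n)\,\mathbf P(Y_n\in C,\ n<\tau)\le K\,\mathbf E\chi(\tau\wedge N).\tag{19}$$
Taking $\chi=1$ gives $\bar G\le K$. The term $n=0$ in (10) gives $\bar G\ge1$.

Apply (8) with $\phi=u$, and use (11) and Lemma 1(b). This bounds $\sum_{n\le N}\mathbf E[u(Y_n);n<\tau]$ by
$$\nu(u)\big(1+\mathbf E(\tau\wedge N)\big)+K\sqrt{\alpha ND}.$$
Together with (10) and (6), it gives
$$\int uG\,d\mu+\int(1-u)|G-\bar G|\,d\mu\le K\big(N^{-1/2}b+\sqrt{\alpha ND}\big).\tag{20}$$

Since $z_0=0$ and $1-\mathbf Ew_\tau=N^{-1}\sum_{n<N}\mathbf P(\tau>n)$, inequality (12) gives
$$\tfrac12ND\le\bar Gb+\sum_{n<N}(1-\zeta_n)\,\mathbf E[\bar G-G(Y_{n+1});\,n<\tau].$$
The event $\{\tau=n+1\}$ contributes zero to the $n$th term. Put $H=(\bar G-G)^+$. Using $1=w_n+n/N$ for $n\le N$, we get
$$\tfrac12ND\le\bar Gb+\sum_{n=1}^N\mathbf E[H(Y_n);n<\tau]\le2\bar Gb+K\int GH\,d\mu.$$
Now $GH\le\bar G\,[uG+(1-u)|G-\bar G|]$, so (20) implies
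$$ND\le K(\alpha+b).\tag{21}$$

For $N\ge2$, let $G'$ be the function built with $N/2$ in place of $N$, and put $O=G-G'\ge0$. Its time weights are $\min(n,N-n)/N$ for $n\le N$, so $N\,\mathbf P(\tau>N)\le K\mu(O)$. By (21) at both scales, $N\mathcal E(O)\le K(\alpha+b)$. By (19) with $\chi(n)=n$, we have $\nu(O)\le KN^{-1/2}b$. Also,
$$\mu(O)\le\int uG\,d\mu+\nu(O)+\int(1-u)|O-\nu(O)|\,d\mu.$$
Therefore (6), (20) and (21) give
$$N\,\mathbf P(\tau>N)\le K\big(N^{-1/2}b+\sqrt{\alpha(\alpha+b)}\big).\tag{22}$$

Let $a_k\le2^k$ be the supremum of $2^k\mathbf P(\tau>2^k)$ over all $i$ and all conditionings as above with $2^k\le rT/\bar\kappa$. Set $a_k=0$ if there are none. For $N=2^k$,
$$b\le b_k:=K\Big(2^{-k/2}+\sum_{j<k}2^{(j-k)/2}a_j\Big).$$
For each $\varepsilon>0$ and all large $k$, (22) gives $a_k\le K_\varepsilon\alpha_{2^k}+\varepsilon b_k$. Sum this up to a finite index, with $\varepsilon$ small enough to absorb the terms $a_j$ on the right. We obtain $\sum_ka_k<\infty$, and hence $b_k\to0$. Now (18) holds with $\lambda_0=1$ and $\lambda_n=2^{-k}a_k$ for $2^k\le n<2^{k+1}$.

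**(iv) The mean increment.** Put
$$\Delta_i=\sum_{n<\tau_i\wedge N_i}\gamma_{T_i+n}\big(\mathbf e(X_{T_i+n+1})-\pi\big).$$
Let $\varepsilon>0$. By (20), (21) and $\mu(u_N)\to0$, we can fix a dyadic $N$ such that $b$, $\sum_{n\ge N}\lambda_n$ and $\int|G-\bar G|\,d\mu$ are at most $\varepsilon$, uniformly over the conditionings in (iii). For large $T$, we modify $\mathbf E\Delta_i$ in four steps.

- Dropping the terms $n\ge N$ costs at most $\varepsilon\gamma_T$.
- Replacing $\gamma_{T+n}$ by $\gamma_T$ costs at most $N(\gamma_T-\gamma_{T+N})$.
- Replacing $Y_{n+1}$ by $Y_n$ costs at most $\lambda_N\gamma_T$, because $J(Y_\tau)=J(Y_0)$.
- Inserting the factors $w_ne^{z_{n,J(Y_n)}}$ costs at most $K(b+N/T)\gamma_T$.

By (10), what remains is $\gamma_T\int(\mathbf e-\pi)G\,d\mu_\vartheta$. Hence, for large $T$,
$$\big\|\mathbf E\Delta_i-\gamma_T\bar G\,(p(\vartheta)-\pi)\big\|\le K\varepsilon\gamma_T+N(\gamma_T-\gamma_{T+N}),\qquad\bar G\ge1.\tag{23}$$

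**(v) Convergence.** On the hyperplane $\sum_i\theta_i=0$, let $\Lambda(\theta)$ be $\log Z(\theta)+\pi\cdot\theta$ minus its minimum value. This function is strictly convex, has compact sublevel sets, and has gradient $\pi-p(\theta)$. Its minimizer $\theta^*$ is the limit in (3).

Fix $\eta\in(0,1]$ and put $\Psi=((\Lambda-\eta)^+)^2$. On $\{\|\theta\|\le R,\ \Lambda\ge\eta\}$, the norm of $p-\pi$ is bounded below. Take $\varepsilon$ in (23) small compared with this bound. Since $\nabla\Psi$ is locally Lipschitz, (18) and (23) give, on $\{\|\theta_{T_i}\|\le R\}$,
$$E[\Psi(\tilde\theta_{T_i}+\Delta_i)\mid\mathcal G_i]\le\Psi(\tilde\theta_{T_i})-c\,\gamma_{T_i}(\Lambda(\theta_{T_i})-\eta)^++e_{T_i}.\tag{24}$$
Here $c>0$ and, apart from finitely many $T$,
$$e_T=KN(\gamma_T-\gamma_{T+N})+KT^{-2}\Big(1+\sum_{n\le T}n\lambda_n\Big).$$
Thus $\sum_Te_T<\infty$.

Start from an index $i_0$ with $\|\theta_{T_{i_0}}\|\le R_0<R$. Stop as soon as $\tau_i>N_i$ or $\|\theta_{T_i}\|>R$. Given $\mathcal G_{i_0}$, the first kind of stop has probability at most
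$$\sum_{T\ge T_{i_0}}\lambda_{\lfloor rT/\bar\kappa\rfloor}.$$
For large $T_{i_0}$, optional stopping in (24) with $\eta=1$ bounds the probability of the second kind by
$$\Big(\sup_{\|\theta\|\le R_0+1}\Psi+\sum_{T\ge T_{i_0}}e_T\Big)\Big/\inf_{\|\theta\|\ge R-1}\Psi.$$
Both bounds are arbitrarily small if first $R$ and then $T_{i_0}$ is large.

Consider the event that no stop occurs. A series of nonnegative terms is almost surely finite wherever the series of its successive conditional means is finite. Since $\sum_i\gamma_{T_i}\tau_i=\infty$, (18) therefore gives $\sum_i\gamma_{T_i}=\infty$ on this event. In the same way it gives $\sum_i(\tau_i/T_i)^2<\infty$.

We now use the Robbins-Siegmund theorem [17]. It states that if nonnegative adapted variables satisfy $E[U_{i+1}\mid\mathcal G_i]\le U_i-U_i'+U_i''$ with $\sum U_i''<\infty$, then almost surely $U_i$ converges and $\sum U_i'<\infty$. Applied to the stopped version of (24), it yields $\Psi(\tilde\theta_{T_i})\to0$ on the event of no stop.

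As $\eta$ is arbitrary, $\theta_{T_i}\to\theta^*$ on this event. Between $T_i$ and $T_{i+1}$ the weights move by at most $\bar\kappa\tau_i/T_i\to0$, so $\theta_n\to\theta^*$ as well.

By (17), it follows that $\limsup_iP(\theta_n\to\theta^*\mid\mathcal G_i)=1$ almost surely. Lévy's zero-one law completes the proof. □

### A.4. Proof of Theorem 2

Put
$$\omega_j(n)=\kappa\sum_{l=2}^n1\{X_l\in E_j\}\log\frac l{l-1}.$$
Since $\gamma_n=\kappa/n+O(n^{-2})$, we have $\theta_{n,i}-\theta_{n,j}=\omega_i(n)-\omega_j(n)+O(1)$, uniformly over paths. Define
$$S_k(n)=\log n+\omega_{J(k)}(n)-\omega_{J(k+1)}(n)-k^2-2ak.$$
Under either acceptance rule, the probability of an upward move from $k$ at time $n$ is within constant factors of $\min\{1,e^{S_k(n)}/n\}$. The probability of a downward move is at most $e^{-(k-1)^2-2a(k-1)}$.

As long as the walk has not moved downward, let $n_k$ be its last time at $k$, and put $x_k=\omega_{J(k)}(n_k)$. For large $k$,
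$$\sum_{i=0}^{m-1}x_{k-i}=\kappa\log n_k,\qquad\omega_{J(k+1)}(n_k)=x_{k+1-m}.$$
The sequence $\bar x_k=\kappa k(k+m-1)/m$ satisfies
$$\sum_{i=0}^{m-1}\bar x_{k-i}=\kappa k^2+O(1),\qquad \bar x_k-\bar x_{k+1-m}=2ak.$$
Hence $\xi_k=x_k-\bar x_k$ obeys
$$\sum_{i=0}^{m-1}\xi_{k-i}+\kappa(\xi_k-\xi_{k+1-m})=\kappa S_k(n_k)+O(1).\tag{25}$$

This linear recursion is stable. Its characteristic polynomial takes the value $m$ at $1$, and every root satisfies
$$z^{m-1}\big((1+\kappa)z-\kappa\big)=\kappa z-\kappa+1.$$
No $z\ne1$ with $|z|\ge1$ can do so, because
$$|(1+\kappa)z-\kappa|^2-|\kappa z-\kappa+1|^2=2\kappa|z-1|^2+|z|^2-1>0.$$

For any $k_0$, the walk has positive probability of climbing with $n_k=\lceil e^{k^2}\rceil$ for all $k\le k_0$. On this event $\xi_k=O(1)$ for $k\le k_0$, uniformly in $k_0$. Indeed, $x_k-x_{k-m}=\kappa\log(n_k/n_{k-1})$ differs from $\bar x_k-\bar x_{k-m}=\kappa(2k-1)$ by a summable error.

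Call a stage $k>k_0$ *good* if the walk leaves $k$ upward and $|S_k(n_k)|\le2\log k$. If all earlier stages are good, stability of (25) gives $\xi_j=O(\log k)$ for $j<k$, with a constant independent of $k_0$. Consequently
$$\log n_{k-1}=k^2-2k+O(\log k),\qquad S_k(n_{k-1})=-2(1+\kappa)k+O(\log k).$$
While the walk stays at $k$,
$$S_k(n)=S_k(n_{k-1})+(1+\kappa)\log\frac n{n_{k-1}}=(1+\kappa)(\log n-k^2)+O(\log k).$$

For large $k_0$, stage $k$ can fail only in three ways.

1. The walk moves up while $S_k<-2\log k$. Since $e^{S_k(n)}$ is proportional to $n^{1+\kappa}$, this has probability $O(k^{-2})$.
2. The walk stays put throughout the period in which $\log k\le S_k\le2\log k$. This period contains an interval $[n,2n]$ with $n\ge k$, so the probability is at most $e^{-k/K}$.
3. The walk moves down before $S_k$ exceeds $2\log k$. This has probability at most
$$e^{k^2+O(\log k)}e^{-(k-1)^2-2a(k-1)}=e^{-2(a-1)k+O(\log k)}.$$

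These conditional probabilities are summable because $a>1$. For large $k_0$, all stages are therefore good with positive probability. On that event,
$$\theta_{n_k,J(k)}-\theta_{n_k,J(k+1)}=2ak+O(\log k)\to\infty.\qquad\square$$

### A.5. Proof of Theorem 3

It suffices to prove (13). Let $M\ge2$ be an integer to be chosen in terms of $m$, and put $\kappa_0=r/(4\log M)$. Partition $\mathbb R^m$ into cubes $\mathcal Q_\vartheta$ of side $r$, centered at the points $\vartheta\in r\mathbb Z^m$. Define
$$y_\vartheta(T)=\sup\big\{E[|f(X_T)-\nu(f)|;\ \theta_T\in\mathcal Q_\vartheta]:\ f\text{ bounded},\ \mathcal D_\vartheta(f)\le1\big\},$$
and $y(T)=\sum_\vartheta y_\vartheta(T)$. This sum is finite. Only finitely many cubes occur, (6) controls the initial law, and bounded densities give $E|f(X_{n+1})-f(X_n)|\le K_n\sqrt{\mathcal E(f)}$.

Fix a large $T$ and put $N=(M-1)T$. Let $\mathbf P$ be $P$ restricted to $\{\theta_T\in\mathcal Q_\vartheta\}$, with total mass $p_\vartheta>0$. Let $d_n$ be the gain applied between steps $T+n$ and $T+n+1$, or zero if no update occurs there. By the choice of $\kappa_0$, we have $\sum_{n<N}d_n\le r/2$.

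Thus Lemma 3 applies with $\tau=\infty$ and $r_n=r$. Choose $w_{n+1}=w_n/(1+\beta_n+1/N)$ for $n+1<N$, so that $w_n\ge e^{-2}$ for $n<N$. From (10) and (12),
$$\tfrac12D+e^{-r}N^{-1}\mu_\vartheta(G^2)\le3\,\mathbf EG(Y_0)\le3p_\vartheta\,\nu(G)+3y_\vartheta(T)\sqrt D.\tag{26}$$

Choose $\eta>0$ so that $S=\{1-u_1\ge\eta\}$ carries at least half of the $\mu$-mass of each subregion. Then $\mu_\vartheta(S)\ge1/2$ for every $\vartheta$. Since $\|\vartheta\|\le\kappa_0\log T+K$, (6) gives, for large $T$,
$$\tfrac12\nu(G)\le\mu_\vartheta(G)+Ke^{3\|\vartheta\|}\sqrt D\le2p_\vartheta N+\sqrt{ND}.$$
Inserting this in (26), we find an absolute constant $K_0$ such that
$$\sqrt D+\sqrt{\mu_\vartheta(G^2)/N}\le K_0\big(y_\vartheta(T)+p_\vartheta\sqrt N\big).\tag{27}$$

Next apply (8) and (11) to $F=|f-\nu(f)|$. This gives
$$e^{-2}\,\mathbf EF(Y_N)\le\mathbf EF(Y_0)+2\sqrt{D\,\mathcal D_\vartheta(f)}.$$
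At time $MT$ the weights lie in one of $3^m$ cubes, whose centers $\vartheta'$ satisfy $\mathcal D_\vartheta\le e^{2r}\mathcal D_{\vartheta'}$. Summing over cubes and using (27), we obtain an absolute constant $K_1$ with
$$y(MT)\le3^mK_1\big(y(T)+\sqrt{MT}\big).$$
Choose $M$ with $\sqrt M\ge2\cdot3^mK_1$. Then $y(T)=O(\sqrt T)$ along $T=M^iT_0$, for a sufficiently large $T_0$.

Write $G_\vartheta$ for the function $G$ belonging to the cube $\mathcal Q_\vartheta$. Along this sequence, (27) gives $\sum_\vartheta\sqrt{\mu_\vartheta(G_\vartheta^2)}\le KN$. By (10) and Cauchy-Schwarz, for any measurable sets $B_\vartheta$,
$$\frac1N\sum_{T\le n<MT}\sum_\vartheta P(X_n\in B_\vartheta,\ \theta_T\in\mathcal Q_\vartheta)\le K\sup_{\vartheta:\,p_\vartheta>0}\sqrt{\mu_\vartheta(B_\vartheta)}.$$
Since $\mu_\vartheta(B)\le\mu(B)/\min_i\mu(E_i)$, taking $B_\vartheta=B$ proves the second part of (13).

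For the first part, let $B_\vartheta$ be the union of the $E_j$ with $\vartheta_j\ge R-2$. It contains $X_n$ on $F_n\cap\{W(\theta_n)\ge R\}$. Because $\min_i\vartheta_i\le r$, its $\mu_\vartheta$-mass is at most $Ke^{-R}$. This proves (13), and steps (ii)–(v) of Section A.3 complete the proof. □
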